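# Entropy thresholds for optimal dynamics in convex and linear models of resource management

Claude

*Autonomous unpublished manuscript*

Keywords: *Optimization, resource management, supporting prices, topological entropy, linear programming.*

We ask which dynamical systems are continuous factors of optimal paths in a stationary convex model with $n$ stocks and discount factor $e^{-r}$. The model must have at most one optimal path from each initial stock, and the paths observed must form a compact invariant set supported by bounded current prices. One strictly convex model produces every compact system of topological entropy below $nr/2$, and no model produces one of greater entropy than this. For linear programming models and $C^\infty$ diffeomorphisms of compact manifolds the threshold is $(n-1)r/2$. A homeomorphism is produced by some linear programming model if and only if it has a symbolic extension.

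## 1. Introduction

Our subject is the problem

$$(P)\qquad \text{minimize } \sum_{t=1}^\infty \delta^t\ell(x_{t-1},x_t)$$

over *paths*, that is, bounded sequences $x=(x_t)_{t\ge0}$ in $R^n$, with $x_0$ given. The *model* $\ell:R^n\times R^n\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. The discount factor is $\delta=e^{-r}$ with $r>0$. An optimal path is required to have finite cost.

The model is *determinate* if no initial stock has two optimal paths. It is *polyhedral* if the epigraph of $\ell$ is a polyhedron, in which case (P) is a linear program.

A bounded sequence $P=(P_t)_{t\ge0}$ of current prices *supports* $x$ if

$$(-P_{t-1}/\delta,\;P_t)\in\partial\ell(x_{t-1},x_t)\quad\text{for all }t\ge1.\tag{1}$$

For the present values $p_t=\delta^tP_t$ this is the Euler inclusion of Flåm (1983), with $p_0$ free because $x_0$ is fixed. We want to know what behaviour this inclusion permits.

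A *system* is a continuous map $g$ of a non-empty compact metric space $K$ into itself, and $h(g)$ is its topological entropy. A *regime* is a shift-invariant set $\Omega$ of paths, compact in the product topology, whose members are supported by uniformly bounded prices. The model *generates* $g$ if there are a regime $\Omega$ and a continuous map $\theta$ from $\Omega_0=\{x_0:x\in\Omega\}$ onto $K$ such that

$$\theta(x_t)=g^t\theta(x_0)\quad\text{for all }x\in\Omega,\ t\ge0.$$

In a determinate model this says that $g$ is a factor of the shift $\sigma$ on a regime.

Suppose that $2h(g)/r$ is finite and not an integer. We show that the least number of stocks in a determinate model generating $g$ is exactly $\lceil 2h(g)/r\rceil$. If the model must also be polyhedral, and $g$ is a $C^\infty$ diffeomorphism of a compact manifold, exactly one more stock is needed. For some homeomorphisms of finite entropy no determinate polyhedral model will do.

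Section 2 poses the question for a fishery. Section 3 derives a counting estimate from (1) without strict convexity. Section 4 constructs the universal convex model, and §5 treats linear programs. Section 6 interprets the results and §7 relates them to earlier work.

## 2. A fisheries model

Let $x_t$ list the escapements of $n$ species or age classes, and let $c_t$ be the catch. Then $x_t=f(x_{t-1})-c_t$, and period $t$ yields the profit $\pi(x_{t-1},c_t)$. Take $f$ and $\pi$ concave and continuous, with $\pi$ non-decreasing in the catch. As in Flåm (1983), maximizing present value is problem (P) with

$$\ell(x,y)=\begin{cases}-\pi(x,f(x)-y)&\text{if }x\ge0,\ 0\le y\le f(x),\\ +\infty&\text{otherwise.}\end{cases}$$

An observer records some indices $\theta(x_t)$ and finds that they obey a law $g$. The observer knows the interest rate and the number of stocks, but neither $f$ nor $\pi$. Could the fishery be optimally managed?

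Flåm points out that profit is often the optimal value of a linear program. When profit and growth are piecewise linear, $\ell$ is polyhedral and arguments based on curvature are unavailable. We shall see that the answer to the observer's question changes as well.

## 3. What prices rule out

In this section the model is determinate and $\Omega$ is a regime. Fix $R$ strictly greater than a bound for its paths and their prices. Paths are *$(T,\epsilon)$-separated* if any two of them satisfy $|x_t-x'_t|\ge\epsilon$ for some $0\le t<T$.

**Lemma 1**

The paths supported by a given $P$ are optimal and form a convex set, on which $x\mapsto x_0$ is injective. Whatever $T$ is, at most $N(\epsilon)=(1+4R/\epsilon)^n$ of those bounded by $R$ are $(T,\epsilon)$-separated.

*Proof*

Along a supported path $x$ the subgradients are bounded, so the cost is finite. For any path $x'$, (1) gives

$$\delta^t\ell(x'_{t-1},x'_t)\ge\delta^t\ell(x_{t-1},x_t)-p_{t-1}\cdot(x'_{t-1}-x_{t-1})+p_t\cdot(x'_t-x_t).$$

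Summation shows that $x$ is optimal. Condition (1) says that each transition $(x_{t-1},x_t)$ minimizes a convex function determined by $P$. This gives convexity, and determinacy gives injectivity.

A linear map that is injective on a convex set is injective on its affine hull. That hull therefore has dimension at most $n$. Comparing volumes of balls in it, for the supremum norm, gives the bound. Q.E.D.

**Lemma 2**

For $\epsilon,\gamma>0$ there is a constant $C$ with the following property. If $U\subseteq R^n$ is an affine subspace of dimension $k$ and $T\ge1$, then at most $Ce^{(kr/2+\gamma)T}$ paths of $\Omega$ starting in $U$ are $(T,\epsilon)$-separated.

*Proof*

Let $\Gamma$ be the set of pairs $(x,P)$ satisfying (1) with $x\in\Omega$ and $|P_t|\le R$. It is compact and shift-invariant. For two such pairs put

$$D_t=-(P_t-P'_t)\cdot(x_t-x'_t).$$

Monotonicity of $\partial\ell$ gives $D_{t-1}/\delta-D_t\ge0$. Since $\delta^tD_t\to0$,

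$$0\le D_t\le\delta^{-t}D_0.\tag{2}$$

If $D_0=0$, all the monotonicity inequalities are equalities. So are the subgradient inequalities whose sums they are, and hence $P$ also supports $x'$.

Let $N=\lceil N(\epsilon/2)\rceil$ and choose an integer $S\ge1$ with $\log N\le\gamma S$. There is $\eta>0$ such that no $N+1$ members of $\Gamma$ with pairwise $D_0\le\eta$ have $(S,\epsilon/2)$-separated paths. Otherwise compactness would give such a family with pairwise $D_0=0$, contrary to Lemma 1.

Now take a $(T,\epsilon)$-separated family starting in $U$, and choose prices for each member. Let $\Pi$ be the orthogonal projection on the direction space of $U$, and put $w=x_0-\Pi P_0$. Then

$$w\in U,\qquad |w|\le2R,\qquad D_0\le|w-w'|^2/4.$$

Divide the range of $w$ into at most $C_1\delta^{-kT/2}$ cells of diameter at most $2(\eta\delta^T)^{1/2}$, with $C_1$ independent of $U$ and $T$. By (2), members in one cell satisfy $D_t\le\eta$ for all $t\le T$.

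In each time window $[jS,(j+1)S)$ with $jS<T$, every path of the cell therefore stays at distance less than $\epsilon/2$ from one of at most $N$ representatives. Two paths with the same representatives in every window are not separated. So the cell contains at most $N^{T/S+1}\le Ne^{\gamma T}$ members. Q.E.D.

**Theorem 1**

If a determinate model with $n$ stocks generates $g$, then $h(g)\le nr/2$.

*Proof*

Lemma 2 with $U=R^n$ bounds the entropy of the shift on $\Omega$ by $nr/2$. A factor cannot have greater entropy. Q.E.D.

**Remark 1**

A Slater condition supplies the prices. Let $\Omega$ be a compact shift-invariant set of optimal paths, and let $\ell$ be finite near each of their transitions. The convex value function $V$ of (P) is finite on $\Omega_0$ and less than $+\infty$ nearby. So it is proper, and $\partial V$ is non-empty and bounded on $\Omega_0$.

If $-P_{t-1}\in\partial V(x_{t-1})$, then $(x_{t-1},x_t)$ minimizes $\ell(a,b)+V(b)+P_{t-1}\cdot a/\delta$. The sum rule yields $P_t$ satisfying (1) with $-P_t\in\partial V(x_t)$. By this induction, which follows Weitzman (1973), $\Omega$ is a regime.

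**Remark 2**

Both prices and determinacy are needed. Let $n=2$, and let $W$ be the convex hull of the graph of $z\mapsto z^k$ on the unit circle. This map has entropy $\log k$.

If $\ell=|x|^2+|y|^2$ on $W$ and $+\infty$ elsewhere, the model is determinate. The orbits are optimal, since they are the only feasible paths from the circle. If instead $\ell$ is the distance to $W$, the orbits are supported by $P=0$.

## 4. A universal convex model

The aim is to fit every system of entropy below $nr/2$ into $n$ stocks. Ordinary symbolic coding cannot do this, because a system of finite entropy need not be a factor of any subshift (see §5). We use instead a stream of letters that moves towards the front of a tape. On the way it is gradually rewritten from fine codes into coarse ones of the same length.

Let $A$ be a finite alphabet with $|A|\ge2$. Call a map of $A^m$ into itself *elementary* if, for each $i$, the first $i$ letters of the image depend only on the first $i+1$ letters of the argument.

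**Lemma 3**

Every map of $A^m$ into itself is a composition of elementary maps.

*Proof*

The cyclic left shift is elementary, and so is any map that changes only the last letter. Compositions of these give every map that changes only one prescribed position.

Such maps include the transpositions of two words differing in one letter, which generate all permutations. They also include a map that sends one word to another and fixes the rest. That map and the permutations generate all self-maps of a finite set. Q.E.D.

**Lemma 4**

Let $q\ge1$ be an integer and $\mathcal A=A\times\{0,1\}^3$. There are a closed set $Z\subseteq\mathcal A^{\{0,1,\dots\}}$ and a map $F:Z\to Z$ such that:

(i) if $z,z'$ agree in cells $0,\dots,j+q+1$, then $Fz,Fz'$ agree in cells $0,\dots,j$;

(ii) every system with $h(g)<q\log|A|$ is a factor of $F$ restricted to some closed invariant set.

*Proof*

Fix such a system $(K,g)$, with metric $d$.

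*Codes.* By the definition of entropy there are powers of two $T_1<T_2<\cdots$ and maps $\zeta_k:A^{qT_k}\to K$ with this property: every $y\in K$ has a *$k$-name*, meaning a word $w$ such that

$$d(g^ty,g^t\zeta_kw)\le2^{-k}\quad\text{for }0\le t<T_k.$$

For $k\ge2$ let $\Phi_k(w)$ be a concatenation of $(k-1)$-names of the points $g^{iT_{k-1}}\zeta_kw$, for $0\le i<T_k/T_{k-1}$. Thus $\Phi_k$ maps $A^{qT_k}$ into itself.

For $b\ge0$, the $b$th *$k$-block* is the integer interval $[qbT_k,q(b+1)T_k)$. A *code* is a family $u=(u^k)_{k\ge1}$ of infinite words such that $u^{k-1}$ results from applying $\Phi_k$ to $u^k$ on each $k$-block.

For $t=bT_k+i$ with $0\le i<T_k$, put $y^k_t=g^i\zeta_kw$, where $w$ is the word of $u^k$ on the $b$th $k$-block. Then $d(y^k_t,y^{k-1}_t)\le2^{1-k}$. So $y^k_t$ has a limit $y_t$ as $k\to\infty$, and

$$d(y_t,y^k_t)\le2^{1-k},\qquad y_{t+1}=gy_t.\tag{3}$$

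Every $y\in K$ equals $y_0$ for some code. To see this, let $u^m$ begin with an $m$-name of $y$ and compute $u^{m-1},\dots,u^1$. Then $d(y_0^k,y)\le2^{1-k}$ for $k\le m$. Take a limit point as $m\to\infty$.

*Layout.* By Lemma 3, $\Phi_k=\Phi_{k,S_k}\circ\dots\circ\Phi_{k,1}$ with elementary factors and $S_k\ge1$. The lists $\mathcal D_k=(T_k,\Phi_{k,1},\dots,\Phi_{k,S_k})$ belong to a countable set. Fix a prefix-free binary notation for that set, the same for all systems. The *program* is the concatenation of the notations for $\mathcal D_2,\mathcal D_3,\dots$.

For $k\ge2$ make the following recursive definitions.

- $a_k$ is the least integer exceeding $T_k$, the length of the program through $\mathcal D_k$, and, if $k>2$, all members of $I_{k-1}$.
- $e_k=a_k+S_k$.
- $J_k$ is the least power of two with $J_kT_k\ge e_k+T_k$.
- $I_k$ is an interval of cells beginning at $qJ_kT_k$. It consists of $J_k$ slots, each holding a word of $A^{qT_k}$ in a fixed binary notation.

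These objects depend only on $\mathcal D_2,\dots,\mathcal D_k$, and

$$a_k<e_k<\min I_k\le\max I_k<a_{k+1}.$$

*The stream.* At time $t$ the $b$th $k$-block has *lead* $\nu=bT_k-t$. For $k\ge2$ call it *finished* if $\nu\le a_k$, and *active* if $a_k<\nu\le e_k$. All 1-blocks count as unfinished.

A block containing a finished block is finished, and every index lies in some finished block. Hence the maximal unfinished blocks partition the indices. Active blocks are among them, because $e_k<a_{k+1}$.

Define an infinite word $W_t$ as follows. On a maximal unfinished $k$-block take the word of $u^k$. If the block is active, apply to this word the first $e_k-\nu$ factors of $\Phi_k$.

Then $W_{t+1}$ arises from $W_t$ by applying $\Phi_{k,e_k-\nu+1}$ on each active block and changing nothing else. Only the last step of a block needs checking. That step produces the word of $u^{k-1}$. The sub-blocks are then 1-blocks or have leads at least $a_k>e_{k-1}$, so this is the word prescribed for them.

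*States.* The state $z(u,t)$ has four tracks.

1. Cell $j$ of the first track holds the letter $W_t(qt+j)$. A block of lead $\nu\ge0$ thus begins in cell $q\nu$.
2. The second track holds the program.
3. The third holds the binary digits of $t$, least significant first.
4. On the fourth, slot $i$ of $I_k$ holds the word of $u^k$ on the last $k$-block whose number is $i$ modulo $J_k$ and whose lead is less than $e_k$. Cells not so specified hold zero.

We claim that cell $j$ of $z(u,t+1)$ is determined by cells $0,\dots,j+q+1$ of $z(u,t)$, through a rule independent of the system, of $u$ and of $t$. For the second and third tracks this is clear. Moreover, the program in cells $0,\dots,j$ reveals which $k$ satisfy $a_k\le j$, together with their lists.

On the first track, the new letter in cell $j$ is the old letter in cell $j+q$, unless that cell lies in an active $k$-block. In that case $q(a_k+1)\le j+q$, so $T_k<a_k\le j$. The third track shows $t$ modulo $T_k$ for all such $k$, which locates the active block and gives its lead. The factor applied is elementary, so no letter beyond cell $j+q+1$ is needed.

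On the fourth track, a slot of $I_k$ changes only when a $k$-block has lead $e_k$. Whether this happens, and in which slot, depends only on $t$ modulo $J_kT_k$. The word to be copied then stands untransformed on the first track, in cells below $q(e_k+T_k)\le\min I_k$. For $j\in I_k$ all this can be read from cells $0,\dots,j$. The claim follows.

Let $Z$ be the closure of the set of all states of all systems under consideration. By the claim, $Fz(u,t)=z(u,t+1)$ is well defined and extends to $Z$ with property (i).

For a fixed system, the $k$-block numbered $\lfloor t/T_k\rfloor$ is still stored in $I_k$ at time $t$, because $J_kT_k\ge e_k+T_k$. So $y^k_t$ is determined by a fixed finite set of cells. By (3), the map $z(u,t)\mapsto y_t$ is well defined and uniformly continuous. Its extension to the closure of this system's states is the factor map required in (ii). Q.E.D.

We shall twice use the following cycle. Given $\lambda>1$ and a power of two $M$, there are distinct reals $c_i$, indexed modulo $M$, with

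$$|c_{i+1}-c_{j+1}|<\lambda|c_i-c_j|\quad\text{for }i\ne j.\tag{4}$$

Indeed, put $c_i=\sum_kb_k\rho^k$, where $b_k$ are the binary digits of $i\in[0,M)$. If $k$ is the first digit in which $i$ and $j$ differ, then $|c_i-c_j|/\rho^k$ is within $\rho/(1-\rho)$ of 1. Adding 1 to both indices leaves $k$ unchanged, so a small $\rho>0$ gives (4).

**Lemma 5**

Let $0<H<n\log\lambda$. There is a $\lambda$-Lipschitz map $G$ of a compact subset of $R^n$ into itself such that every system with $h(g)<H$ is a factor of $G$ restricted to some closed invariant set.

*Proof*

Let $B$ be a large multiple of 8 and take $|A|=B^n/8$. Since $\log|A|/\log(2B)\to n$, we can arrange that

$$H\log(2B)<\log\lambda\cdot\log|A|.$$

For a large power of two $M$, the integer $q=\lceil MH/\log|A|\rceil$ then satisfies $\sqrt n\,(2B)^{q+2}\le\lambda^M$.

Take $Z$ and $F$ from Lemma 4. Identify $\mathcal A$ with $\{0,\dots,B-1\}^n$, and identify $z$ with the point $\sum_jz_j(2B)^{-j}$ of $R^n$. If two sequences first differ in cell $j$, their distance lies between $\frac12(2B)^{-j}$ and $\sqrt n\,B(2B)^{-j}$. By (i), $F$ is therefore $\lambda^M$-Lipschitz.

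Place the cycle (4) on a coordinate axis. For $z\in Z$ and small $\epsilon>0$ define

$$G(c_i+\epsilon\lambda^iz)=\begin{cases}c_{i+1}+\epsilon\lambda^{i+1}z&\text{if }0\le i<M-1,\\ c_0+\epsilon Fz&\text{if }i=M-1.\end{cases}$$

This map is $\lambda$-Lipschitz within each of the $M$ pieces. By (4) it is so between pieces when $\epsilon$ is small.

If $h(g)<H$, then $h(g^M)<q\log|A|$. Let $\theta_0$ be the factor map onto $(K,g^M)$ given by (ii). Then $c_i+\epsilon\lambda^iz\mapsto g^i\theta_0(z)$ is a factor map onto $(K,g)$. Q.E.D.

**Theorem 2**

For every $n\ge1$ and $r>0$ there is one finite, Lipschitz, strictly convex model with $n$ stocks that generates every system with $h(g)<nr/2$.

*Proof*

Choose $1<\lambda_1<\lambda_2<\cdots$ tending to $\delta^{-1/2}$, and $0<H_i<n\log\lambda_i$ tending to $nr/2$. Let $G_i$ be the corresponding maps of Lemma 5, and put

$$\mu_i=2(1-\delta\lambda_i^2)/(1+\lambda_i^2)>0.$$

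The function $\psi(x)=\kappa(1+|x|^4)^{1/4}$ is Lipschitz and strictly convex. Its Hessian is bounded, continuous and zero at the origin. Choose $\kappa>0$ so that the Hessian has norm at most $\mu_1$ everywhere.

Take balls $B_i$ with centres $w_i\ne0$ and radii $\epsilon|w_i|$, where $|w_{i+1}|\le|w_i|/2$. Let the centres tend to zero so fast that the Hessian has norm at most $\mu_i$ on $B_i$. For small $\epsilon$, the greatest distance between points of two different sets among $\{0\},B_1,B_2,\dots$ is at most $\lambda_1$ times the least.

Put a scaled and translated copy of $G_i$ in $B_i$, and let 0 be fixed. This defines a continuous map $G$ on a compact set $X$. Write

$$b(z',z)=\psi(z')-\psi(z)-\nabla\psi(z)\cdot(z'-z).$$

Using $\lambda_i,\mu_i$ for two points of $B_i$, and $\lambda_1,\mu_1$ for all other pairs, we obtain

$$\delta|Gz'-Gz|^2+b(z',z)+b(Gz',Gz)\le|z'-z|^2\quad\text{for }z,z'\in X.\tag{5}$$

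Let $Q_z$ be the tangent affine function at $(z,Gz)$ to $|x|^2-\delta|y|^2-\psi(x)-\psi(y)$. Define

$$\ell(x,y)=\psi(x)+\psi(y)+\max_{z\in X}Q_z(x,y).\tag{6}$$

This model is finite, Lipschitz and strictly convex, hence determinate.

Inequality (5) says that $Q_z(z',Gz')\le Q_{z'}(z',Gz')$. So the maximum at $(z,Gz)$ is attained by $Q_z$, and

$$(2z,-2\delta Gz)\in\partial\ell(z,Gz).$$

Every orbit of $G$ is therefore supported by $P_t=-2\delta x_t$, and the orbits in any closed invariant subset of $X$ form a regime. A system with $h(g)<nr/2$ has $h(g)<H_i$ for some $i$, so Lemma 5 applies. Q.E.D.

## 5. Linear programming models

In this section $g$ is a homeomorphism. A *symbolic extension* of $g$ is a two-sided subshift on a finite alphabet that has $g$ as a factor. Let $h_{\rm sym}(g)$ be the infimum of the entropies of such extensions, or $+\infty$ if there is none. Thus $h_{\rm sym}\ge h$.

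We use the following published results.

(a) A subshift without periodic points and with entropy less than $\log p$ embeds in the full shift on $p$ symbols (Krieger 1982).

(b) An asymptotically $h$-expansive homeomorphism has $h_{\rm sym}=h<\infty$ (Boyle, Fiebig and Fiebig 2002). This class contains the $C^\infty$ diffeomorphisms of compact manifolds (Buzzi 1997). It also contains the *$h$-expansive* homeomorphisms. These are the ones for which, with some fixed $\epsilon>0$, the points whose forward orbits stay within $\epsilon$ of any given orbit form a set of entropy zero.

(c) Let $\alpha,\beta$ be jointly stationary two-sided processes with finitely many values. Their entropy rates satisfy Pinsker's formula

$$h(\alpha,\beta)-h(\alpha)=H(\beta_1\mid\beta_{\ge2},\alpha)=\lim_{T\to\infty}\tfrac1TH(\beta_1,\dots,\beta_T\mid\alpha).$$

Here $H$ is Shannon entropy and the conditioning is on the whole of $\alpha$. For this formula, the variational principle and the lifting of ergodic measures through factor maps, see Downarowicz (2011).

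**Theorem 3**

If $g$ is a homeomorphism with $h_{\rm sym}(g)<(n-1)r/2$, then a determinate polyhedral model with $n$ stocks generates $g$.

*Proof*

Put $s=\delta^{-1/2}$. Let $\tau$ be a continuous self-map of a compact interval $X$, with finitely many affine pieces, all of slope $\pm s$. Define

$$\ell_1(x,y)=x^2-\delta y^2+\max_{z\in X}\{\delta(y-\tau z)^2-(x-z)^2\}$$

on $X\times X$, and $\ell_1=+\infty$ elsewhere. After cancellation, $\ell_1$ is the maximum of

$$2xz-2\delta y\,\tau z+\delta(\tau z)^2-z^2.$$

This expression is affine in $(x,y)$. It is also affine in $z$ on each piece of $\tau$. So finitely many $z$ suffice, and $\ell_1$ is polyhedral.

Taking $z=x$ gives $\ell_1(x,y)\ge x^2-\delta y^2+\delta(y-\tau x)^2$. Equality holds at $y=\tau x$, because $\tau$ is $s$-Lipschitz. The terms $x^2-\delta y^2$ telescope in (P). Hence the only optimal paths are the orbits of $\tau$, and $P_t=-2\delta x_t$ supports them.

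Now let $Y$ be a symbolic extension of $g$ with entropy $h(Y)<(n-1)\log s$. Choose a power of two $M$ so large that $p=\lfloor s^M/2\rfloor$ satisfies $Mh(Y)<(n-1)\log p$. Take the cycle (4) with $\lambda=s$. For $0\le u\le1$ put

$$\tau(c_i+\epsilon s^iu)=\begin{cases}c_{i+1}+\epsilon s^{i+1}u&\text{if }0\le i<M-1,\\ c_0+\epsilon\operatorname{dist}(s^Mu,2\mathbb Z)&\text{if }i=M-1.\end{cases}$$

Let $X$ be the convex hull of these $M$ intervals. For small $\epsilon$ they are disjoint, and the values at the ends of each gap differ by less than $s$ times its length. So the gaps can be filled with finitely many pieces of slope $\pm s$ taking values in $X$.

Consider the points $u=\sum_{k\ge0}j_ks^{-M(k+1)}$ with digits $j_k\in\{0,2,\dots,2p-2\}$. On them $\tau^M$ shifts the digits. Run $n-1$ copies of $\tau$ on these points, all in the same phase $i$. The resulting invariant set $\Lambda\subseteq X^{n-1}$ is a tower of height $M$ over the one-sided full shift on $p^{n-1}$ symbols.

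The last stock will record the past. Distinct points of $\Lambda$ with the same image differ by one of finitely many vectors. Choose $a\in R^{n-1}$ orthogonal to none of them. For a two-sided orbit $x$ in $\Lambda$ put

$$v_t=\sum_{k\ge1}\rho^{k-1}a\cdot x_{t-k}.$$

If $\rho\in(0,1)$ is small, $(x_0,v_0)$ determines the orbit. Indeed, for two distinct orbits that agree at time 0, the term from their latest disagreement outweighs all earlier terms.

Now take the model

$$\ell((x,v),(y,w))=\sum_{i=1}^{n-1}\ell_1(x^i,y^i)+|w-\rho v-a\cdot x|.$$

It is polyhedral and determinate. The paths $(x_t,v_t)_{t\ge0}$ just described are supported by $(-2\delta x_t,0)$. They form a regime conjugate to the tower of height $M$ over the two-sided full shift on $p^{n-1}$ symbols.

The product of $(Y,\sigma^M)$ with a Sturmian shift has entropy $Mh(Y)$ and no periodic points. By (a) it embeds in that full shift. The tower over its image is a regime with $(Y,\sigma)$, and hence $g$, as a factor. Q.E.D.

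The next theorem shows that the extra stock and the symbolic extension are both unavoidable.

**Theorem 4**

If a determinate polyhedral model with $n$ stocks generates a homeomorphism $g$, then $g$ has a symbolic extension and $h(g)\le(n-1)r/2$.

*Proof*

Let $\Omega$ be the regime, with $R$ as in §3. Let $\tilde\Omega$ be the compact set of two-sided sequences all of whose forward parts lie in $\Omega$. Since $g$ is onto, compactness shows that $x\mapsto\theta(x_0)$ is a factor map from $\tilde\Omega$ onto $K$.

*Step 1: faces.* Let $\mathcal F$ be the finite family of projections to $R^{2n}$ of those faces of the epigraph that lie in the graph of $\ell$. Each $z$ with $\ell(z)<\infty$ is in the relative interior of exactly one member of $\mathcal F$. Every subgradient at $z$ is a subgradient throughout that member. Write $\omega_t=\omega_t(x)$ for the member so determined by $(x_{t-1},x_t)$.

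For a sequence $\omega_{\ge1}$ in $\mathcal F$, let $\Sigma(\omega_{\ge1})$ be the set of paths $y$ bounded by $R$ with $(y_{t-1},y_t)\in\omega_t$ for all $t\ge1$. This set is compact and convex.

If the sequence comes from $x\in\Omega$, the prices of $x$ support all of $\Sigma(\omega_{\ge1})$. If it is a limit of such sequences, a limit point of their prices does so. In both cases Lemma 1 applies to $\Sigma(\omega_{\ge1})$.

*Step 2: the symbolic extension.* Let $\hat\Omega$ be the closure of $\{(x,\omega(x)):x\in\tilde\Omega\}$. Points of $\hat\Omega$ whose forward orbits stay sufficiently close to a given orbit have the same $\omega_{\ge1}$. Their forward paths thus lie in a single $\Sigma(\omega_{\ge1})$.

At any fixed resolution only finitely many past coordinates matter. By Lemma 1, the number of separated orbit segments among these points is therefore bounded independently of their length. So the shift on $\hat\Omega$ is $h$-expansive. By (b) it has a symbolic extension, and so does its factor $g$.

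*Step 3: passage to measures.* Let $\mu$ be an ergodic measure on $\tilde\Omega$. Take a finite Borel partition of $K$, and let $\alpha_t$ be the cell containing $\theta(x_t)$. By the variational principle and the lifting of ergodic measures, it suffices to prove $h(\alpha)\le(n-1)r/2$.

We need a device for turning counts into entropies. Let $\beta_t$ be a fixed Borel function of $(x_{t-1},x_t)$ with finitely many values, and let $\gamma>0$. Choose compact subsets of its level sets with total probability close to 1. Put $\beta'_t=*$ if the transition lies in one of them, and $\beta'_t=\beta_t$ otherwise. We can make $H(\beta'_1)<\gamma$. The compact sets are a positive distance apart, so for some $\epsilon>0$:

$(*)$ Paths with the same $\beta'_1,\dots,\beta'_T$ and different $\beta_1,\dots,\beta_T$ are $(T+1,\epsilon)$-separated.

With $\beta=\alpha$, statement $(*)$ and Step 1 give

$$H(\alpha_1,\dots,\alpha_T\mid\omega)\le\gamma T+\log N(\epsilon).$$

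So $h(\alpha,\omega)=h(\omega)$ by (c). Next, $x_1$ determines $\omega_{\ge2}$ by determinacy. It also determines the whole process $\alpha$, because $g$ is invertible. A second use of (c) gives

$$h(\alpha)\le h(\omega)-H(\omega_1\mid x_1).\tag{7}$$

Consider all sequences $(y_j)_{j\le t}$ bounded by $R$ with $(y_{j-1},y_j)\in\omega_j$ for $j\le t$. Let $U_t$ be the affine hull of their end points $y_t$. It contains $x_t$ and depends only on $\omega_{\le t}$. The compact sets used here and below have closed graphs as functions of $\omega$, so they are Borel measurable. There are two cases.

*Step 4: the case where $U_0\ne R^n$ with positive probability.* By ergodicity there is $m$ such that, with probability above $1-\gamma$, one of $U_{-m},\dots,U_0$ has dimension at most $n-1$. On that event, $\omega_{\le0}$ specifies a time and a proper affine subspace through which the path passes. Lemma 2, together with $(*)$ for $\beta=\omega$, gives

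$$
\begin{aligned}
Th(\omega)&=H(\omega_1,\dots,\omega_T\mid\omega_{\le0})\\
&\le\gamma T+\Big(\frac{(n-1)r}2+\gamma\Big)(T+m+1)+\gamma T\log|\mathcal F|+O(1).
\end{aligned}
$$

Divide by $T$, let $T\to\infty$, and then let $\gamma\to0$. This gives $h(\omega)\le(n-1)r/2$, and (7) finishes this case.

*Step 5: the case where $U_0=R^n$ almost surely.* We show that $h(\alpha)=0$.

Let $C_t$ be the compact convex set of initial points of paths in $\Sigma(\omega_{>t})$, and let $E_t$ be its direction space. By Lemma 1, passing from the initial point of such a path to its next point defines an affine map $A_t:C_{t-1}\to C_t$. It depends only on $\omega_{\ge t}$ and sends $x_{t-1}$ to $x_t$. For $j<0$ write $A^{(j)}=A_0\circ\dots\circ A_{j+1}$. We use the same symbols for the linear parts.

We claim that $A_t$ is almost surely a bijection from $C_{t-1}$ onto $C_t$. Take $y\in C_0$ and put $v_0=y-x_0$. Since $U_0=R^n$, the vector $v_0$ extends to a bounded sequence $(v_j)_{j\le0}$ with each $(v_{j-1},v_j)$ parallel to $\omega_j$.

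Fix $j<0$. The transitions of $x$ are relatively interior to their faces, and $|x_t|<R$. So for small $\eta>0$ the points $x_t+\eta v_t$, $j\le t\le0$, respect the faces and the bound $R$, and they end in $C_0$. Hence $v_j\in E_j$ and $A^{(j)}v_j=v_0$.

Apply this to a basis of $E_0$ consisting of vectors $y-x_0$. It follows first that $A_0$ maps $E_{-1}$ onto $E_0$. By stationarity and ergodicity all $E_t$ have the same dimension $k$, and the linear parts are isomorphisms. It follows next that the inverses of the $A^{(j)}$ have norms bounded independently of $j$.

If $k=0$ the claim is immediate. Otherwise use $k$-dimensional volume and put

$$\rho_t=\operatorname{vol}(A_tC_{t-1})/\operatorname{vol}(C_t)\in(0,1].$$

For a positive random constant $c$ and all $j<0$,

$$\rho_{j+1}\cdots\rho_0=\frac{\operatorname{vol}(A^{(j)}C_j)}{\operatorname{vol}(C_0)}\ge c\operatorname{vol}(C_j).$$

By recurrence the right side does not tend to zero as $j\to-\infty$. By ergodicity the left side would, unless $\rho_0=1$ almost surely. This proves the claim.

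Give $E_t$ the Euclidean norm $|\cdot|_t$ in which the uniform distribution on $C_t$ has identity covariance. By the claim, each $A_t$ is an isometry for these norms. For finite signed measures $m$ on $C_t$ put

$$\mathcal E_t(m)=\iint e^{-|y-y'|_t^2}\,dm(y)\,dm(y').$$

This quadratic form is positive definite, since the Gaussian has a positive Fourier transform.

Let $m_t$ be the conditional law of $x_t$ given $\omega_{>t}$. The conditional law of $x_1$ given $\omega_{\ge1}$ is the image $A_1m_0$. Its conditional mean given $\omega_{\ge2}$ is $m_1$, and the form $\mathcal E_1$ depends only on $\omega_{\ge2}$. Therefore

$$
\begin{aligned}
\mathbb E\,\mathcal E_1(A_1m_0-m_1)&=\mathbb E\,\mathcal E_1(A_1m_0)-\mathbb E\,\mathcal E_1(m_1)\\
&=\mathbb E\,\mathcal E_0(m_0)-\mathbb E\,\mathcal E_1(m_1)=0,
\end{aligned}
$$

by the isometry and stationarity. So $A_1m_0=m_1$ almost surely. This means that $x_1$ and $\omega_1$ are conditionally independent given $\omega_{\ge2}$. Since $x_1$ determines $\omega_{\ge2}$,

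$$H(\omega_1\mid x_1)=H(\omega_1\mid\omega_{\ge2})=h(\omega).$$

By (7), $h(\alpha)=0$. Q.E.D.

## 6. Interpretation of results

Theorems 1–4 combine into the following statement.

**Corollary**

Fix $r>0$ and consider only determinate models.

(i) If $2h(g)/r$ is finite and not an integer, the least number of stocks that can generate $g$ is $\lceil2h(g)/r\rceil$.

(ii) If in addition $g$ is a homeomorphism with $h_{\rm sym}(g)=h(g)$, the least number in a polyhedral model is $\lceil2h(g)/r\rceil+1$.

(iii) A homeomorphism is generated by some polyhedral model if and only if it has a symbolic extension.

For example, the torus map $(u,v)\mapsto(2u+v,u+v)$ has entropy $\log\frac{3+\sqrt5}2$. At $\delta=0.95$ it requires exactly 38 stocks, and exactly 39 in a linear program.

Boyle, Fiebig and Fiebig (2002) exhibit homeomorphisms of finite entropy with no symbolic extension. With enough stocks, strictly convex models generate these at every discount factor. No determinate linear program generates them at any discount factor.

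The model of Theorem 2 can be given the form of §2. Let $f(x)=ax$ with $1<a<1/\delta$, and let $e=(1,\dots,1)$. Translate the model (6) along $e$ until every transition of $G$ satisfies $0<y<ax$. For a large constant $b$, the profit

$$\pi(x,c)=-\ell(x,ax-c)+b\,e\cdot c+b(1/\delta-a)\,e\cdot x$$

is strictly concave and increasing in both stock and catch. Moreover

$$-\pi(x,ax-y)=\ell(x,y)+b\,e\cdot(y-x/\delta),$$

so the same paths are supported by the prices $P_t+be$. Thus one fishery with linear growth displays every law of entropy below $nr/2$. By strict concavity, a manager who maximizes current profit plus capital gain at these prices follows the paths in question.

If $K\subseteq R^d$, the observations in Theorem 2 can be made $d$ further stocks of a determinate model. Extend $\theta$ to a bounded continuous map on $R^n$. In (6), replace the term $\psi(y)$ by the greatest convex minorant $\Psi(y,w)$ of $\psi(y)+|w-\theta(y)|$. Clearly $\Psi\ge\psi$, with equality when $w=\theta(y)$.

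There is no other case of equality. For $y_0\in R^n$, a unit vector $\xi$ and $\epsilon>0$, the function

$$\psi(y_0)+\nabla\psi(y_0)\cdot(y-y_0)+\eta\,[\xi\cdot(w-\theta(y_0))-\epsilon]$$

is an affine minorant when $\eta>0$ is small. Near $y_0$ this follows from continuity of $\theta$. Elsewhere it follows from strict convexity of $\psi$ and boundedness of $\theta$. Hence optimal paths satisfy $w_t=\theta(x_t)$ for $t\ge1$, and the new stocks carry zero prices.

## 7. Conclusions

The price characterization used here is due to Rockafellar and Wets (1981) for finite horizons, and to Flåm (1983) in the present setting. The question of which dynamics it allows has its own literature. Boldrin and Montrucchio (1986) showed that every $C^2$ self-map of a compact convex set is an optimal policy if discounting is heavy enough. Mitra and Sorger (1999) gave conditions for rationalizing Lipschitz maps, and the tangent constructions in Theorems 2 and 3 follow their approach. Nishimura and Yano (1996) found chaos in dynamic linear programs.

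In the other direction, Montrucchio and Sorger (1996) bounded entropy by the discount rate times a dimension, under strict concavity assumptions. Mitra (1998) and Sorger (2009) developed such restrictions for one stock. The factor $1/2$ is already visible in the exact period-three bound of Mitra (1996). The role of §3 is to provide an estimate that needs no strict convexity and that holds on affine subspaces.

The main results are Theorems 2–4. They show that a single convex model reaches every system below the bound, and that linear programs have a different threshold and a further obstruction. Lemma 5 is related to Roth and Roth (2020), who reverse the inequality between entropy, dimension and Lipschitz constant for linear torus maps and positively expansive maps by changing the metric. Universal extensions of other kinds are studied by Darji and Matheron (2017).

Several devices are borrowed. The variable $x-P$ in Lemma 2 is that of Minty (1962). Lemma 3 adapts computation in place (Burckel 1996). The last step of Theorem 4 is an invariance argument of the kind introduced by Ledrappier (1986). The convex minorant in §6 follows an idea of Baes, Diehl and Necoara (2008).

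The results have three limits. We do not decide which systems with entropy exactly at a threshold are generated. When $h<h_{\rm sym}<\infty$, Theorems 3 and 4 only bracket the number of stocks in a linear program. Finally, the regimes constructed start from special initial stocks, and nothing is asserted about typical ones.
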